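# Exact rates for estimating Sanov's exponent in weighted approximate Bayesian computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large Deviations Weighted Approximate Bayesian Computation scores a parameter proposal through the Sanov exponent of a Kullback–Leibler ball around the observed data, estimated from $m$ simulated points. Viscardi, Boreale and Corradi proved that this estimate converges almost surely for a fixed finite alphabet, dataset and proposal. We determine the exact speed of convergence, uniformly over all datasets with at most $k$ distinct values and all proposals within divergence $L$ of the data. Up to constants depending only on $L$ and the tolerance $\epsilon$, the worst-case error is $\Psi(k/m)+m^{-1/2}$ for all $k\ge3$ and $m\ge1$, where $\Psi(\eta)=\eta^{\sigma}/\ln^{2(1-\sigma)}(e/\eta)$ for $\eta\le1$. The exponent $\sigma$ solves an explicit extremal problem on two symbols, and runs through the whole interval $(0,1)$ as the tolerance grows. Finally, we construct an estimator with error $\Psi(k/(m\ln k))+m^{-1/2}$, and prove that no estimator has a better rate.

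**Keywords** ABC · Large deviations · Information projection · Minimax rate · Large alphabets

## 1 Introduction

Approximate Bayesian Computation (ABC) replaces the evaluation of a likelihood by a comparison between observed and simulated data. In its basic form it discards every proposal whose simulation misses an acceptance region. The LDW-ABC algorithm of Viscardi et al. (2021a) keeps these proposals and weights them according to Sanov's theorem. The weight depends on the divergence between the acceptance region and the unknown law of the simulator. The main theorem of that paper, its Theorem 3, states that replacing this law by the empirical distribution of $m$ simulated points gives the right divergence as $m\to\infty$.

That theorem does not say how large $m$ must be. It treats one dataset and one proposal at a time, on a fixed alphabet. It also leaves open whether the empirical distribution makes the best use of the simulations.

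We answer these questions with matching upper and lower bounds. The difficulty comes from symbols that occur in the data but are rarely simulated, and the tolerance limits how much such symbols can matter. The tolerance therefore enters the *exponent* of the convergence rate. Below a critical tolerance, the rate $m^{-1/2}$ cannot be attained uniformly, even on three symbols. On large alphabets the empirical distribution is suboptimal, and the possible saving in simulations is exactly of order $\ln k$.

**Related work** LDW-ABC was extended to finite state Markov chains by Viscardi et al. (2021b). We keep independent simulations and pursue the quantitative question. The target quantity is the error exponent of Hoeffding (1965) and Blahut (1974). We know of no earlier determination of its estimation rate.

Empirical rate functions were studied by Duffy and Metcalfe (2005) and Rohwer et al. (2015). The closest result in spirit is that of Namkoong et al. (2022). They estimate the divergence from a real-valued law to a half-space, and find a minimax exponent that depends on tail assumptions. Here the constraint set is a ball, the alphabet may grow, and the exponent comes from an extremal problem.

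A logarithmic gain over plug-in estimation is known for entropy and power sums (Valiant and Valiant 2011; Jiao et al. 2015; Wu and Yang 2016) and for several divergences (Han et al. 2016; Bu et al. 2018). For Rényi entropy, see Acharya et al. (2017) and, most recently, Adibi and Krysta (2026) and Wang (2026). We borrow from this literature the strategy of estimating a smooth approximant without bias. In those works the order of the functional is prescribed. Our target is a supremum over all orders in $(0,1]$, and the maximizing order depends on the unknown law. Its interaction with the rare symbols produces both $\sigma$ and the logarithmic factor in $\Psi$.

Several tools are also borrowed. The reduction to two symbols is a Chebyshev system argument (Karlin and Studden 1966). Bessel and Laguerre functions were used for Poisson count problems by Orlitsky et al. (2016), Hao et al. (2018) and Polyanskiy and Wu (2019). Reversed martingales were applied to convex functionals of empirical measures by Manole and Ramdas (2023).

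**Structure of the paper** Section 2 recalls the setting. Section 3 introduces $\sigma$ and gives the exact rate of the LDW-ABC estimate. Section 4 presents the optimal estimator, and Sect. 5 concludes. The proofs are in Appendix A.

## 2 Background on LDW-ABC

Logarithms are natural. The alphabet is $\mathcal X=\{1,2,\dots\}$, which covers finite alphabets as well. Let $T$ be the *type*, or empirical distribution, of the observed sequence $\boldsymbol x^n$, and let $S$ be its support. For a tolerance $\epsilon>0$, put

$$\mathcal B_\epsilon\triangleq\{R: D(R\|T)\le\epsilon\},\qquad D(\mathcal B_\epsilon\|Q)\triangleq\inf_{R\in\mathcal B_\epsilon}D(R\|Q),$$

where $D$ is the Kullback–Leibler divergence. Given a proposal, the simulator returns i.i.d. points $Y_1,Y_2,\dots$ with unknown law $P$. Let $T_{Y^m}$ be the type of the first $m$ points. LDW-ABC weights the proposal by $\exp\{-mD(\mathcal B_\epsilon\|T_{Y^m})\}$. Viscardi et al. (2021a, Th. 3) show that, if $T$ and $P$ have full support on a finite alphabet,

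$$D(\mathcal B_\epsilon\|T_{Y^m})\longrightarrow D(\mathcal B_\epsilon\|P)\quad\text{a.s.}\tag{1}$$

We call the left-hand side the *plug-in estimate*.

For a finite measure $Q$ and $0<s\le1$, define

$$Z_s(Q)\triangleq\sum_{r\in S}T(r)^{1-s}Q(r)^s,\qquad \Phi_s(z)\triangleq-\frac{\ln z+(1-s)\epsilon}{s},$$

$$\phi_s(Q)\triangleq\Phi_s(Z_s(Q)),\qquad F(Q)\triangleq\sup_{0<s\le1}\phi_s(Q).$$

When $Q(S)>0$, let $R_s\triangleq T^{1-s}Q^s/Z_s(Q)$ on $S$, and $K_Q(s)\triangleq D(R_s\|T)$. The next formula is classical (Hoeffding 1965; Blahut 1974). Appendix A includes a proof that covers arbitrary supports.

**Proposition 1** (Dual formula) *For every distribution $Q$, $D(\mathcal B_\epsilon\|Q)=F(Q)$.*

**Definition 1** (Worst-case error) Fix $L>0$. Let $\mathcal M_k$ be the set of pairs $(T,P)$ such that $T$ is a type, of any length, with $|S|\le k$, and $D(T\|P)\le L$. For an estimator $\widehat D$ based on $T$ and $Y_1,\dots,Y_m$, put

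$$\mathcal R_{k,m}(\widehat D)\triangleq\sup_{(T,P)\in\mathcal M_k}E\min\big\{1,\,|\widehat D-D(\mathcal B_\epsilon\|P)|\big\}.$$

The loss is truncated because the plug-in estimate can be infinite.

**Remark 1** (On the level $L$) The condition $D(T\|P)\le L$ says that the likelihood of the proposal is at least $e^{-nL}$ times the largest likelihood that any distribution gives to $\boldsymbol x^n$. It implies $D(\mathcal B_\epsilon\|P)\le L$. Every pair covered by (1) satisfies it for some $L$.

A bound on $D(\mathcal B_\epsilon\|P)$ alone would not allow uniform convergence. Take $T=(t,1-t)$ with $t\uparrow e^{-\epsilon}$, so that $\mathcal B_\epsilon$ has an endpoint $(1-\delta,\delta)$ with $\delta\downarrow0$. For $j=1,2$, the law $(1-e^{-j/\delta},e^{-j/\delta})$ has exponent tending to $j$. Yet for each fixed $m$ the two laws become indistinguishable.

From now on, $c$, $C$ and $\eta_0$ denote positive constants that depend only on $\epsilon$ and $L$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

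## 3 The tolerance and the speed of convergence

### 3.1 The critical exponent

Let $d(t\|p)$ be the divergence between the laws $(t,1-t)$ and $(p,1-p)$. For $0<s<1$, put

$$K^*(s)\triangleq\sup_{\substack{0<t,p<1\\ d(t\|p)\le L}}\ d\left(\frac{t^{1-s}p^s}{t^{1-s}p^s+(1-t)^{1-s}(1-p)^s}\,\middle\|\,t\right).\tag{2}$$

This is the largest value of $K_P(s)$ on two symbols. Larger alphabets do not increase it.

**Proposition 2** (Reduction to two symbols)

(a) *The supremum in (2) is attained, and $K_P(s)\le K^*(s)$ whenever $D(T\|P)\le L$.*

(b) *$K^*$ is a continuous increasing bijection from $(0,1)$ onto $(0,\infty)$.*

(c) *As $s\to0$, $K^*(s)\sim\gamma Ls$, where $\gamma\triangleq\max_{y>0}\{1-(1+y)e^{-y}\}/y\approx0.298$.*

**Definition 2** (Critical exponent) Let $\sigma=\sigma(\epsilon,L)\in(0,1)$ be the solution of $K^*(\sigma)=\epsilon$. Define

$$\Psi(\eta)\triangleq\frac{\eta^\sigma}{\ln^{2(1-\sigma)}(e/\eta)}\quad(0<\eta\le1),\qquad\Psi(\eta)\triangleq1\quad(\eta>1).$$

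The function $\Psi$ is nondecreasing, and $\Psi(2\eta)\asymp\Psi(\eta)$.

### 3.2 The plug-in estimate

The limit (1) rests on the continuity of $Q\mapsto D(\mathcal B_\epsilon\|Q)$. Our first theorem gives the exact modulus of continuity, which does not depend on the alphabet size.

**Theorem 1** (Modulus of continuity) *For all $k\ge3$ and $0<\eta\le\eta_0$,*

$$\sup\Big\{\big|D(\mathcal B_\epsilon\|Q)-D(\mathcal B_\epsilon\|P)\big|:\ (T,P)\in\mathcal M_k,\ \|Q-P\|_1\le\eta\Big\}\asymp\Psi(\eta),$$

*where $Q$ ranges over distributions on $\mathcal X$.*

This already implies (1). On $k$ symbols the $\ell_1$ error of a type can be of order $\sqrt{k/m}$, which suggests the rate $\Psi(\sqrt{k/m})$. The true rate is faster.

**Theorem 2** (Exact rate of the plug-in estimate) *For all $k\ge3$ and $m\ge1$,*

$$\mathcal R_{k,m}\big(D(\mathcal B_\epsilon\|T_{Y^m})\big)\asymp\Psi\Big(\frac km\Big)+\frac1{\sqrt m}.$$

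*Moreover, for every $(T,P)\in\mathcal M_k$ and $0<t\le1$,*

$$\Pr\Big(\sup_{j\ge m}\big|D(\mathcal B_\epsilon\|T_{Y^j})-D(\mathcal B_\epsilon\|P)\big|>t\Big)\le\frac Ct\Big\{\Psi\Big(\frac km\Big)+\frac1{\sqrt m}\Big\}.\tag{3}$$

Inequality (3) is a uniform, finite-sample form of the almost sure limit (1).

**Remark 2** (A critical tolerance) Fix $k\ge3$. If $\epsilon\ge K^*(1/2)$, the worst-case error has order $m^{-1/2}$. If $\epsilon<K^*(1/2)$, it has order $m^{-\sigma}(\ln m)^{-2(1-\sigma)}$, with $\sigma<1/2$. The slow rate concerns uniformity: the worst pair $(T,P)$ changes with $m$.

## 4 Optimal estimation of the exponent

On large alphabets the plug-in estimate is limited by its bias. We reduce the bias of all the sums $Z_s$ at once. Let $\mathcal L_j(t)\triangleq\sum_{i=0}^j\binom ji(-t)^i/i!$ be the Laguerre polynomials. For $0<s\le1$, with the convention $1/\Gamma(0)=0$, put

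$$j^{\underline s}\triangleq\frac{\Gamma(j+1)}{\Gamma(j+1-s)},\qquad\alpha_s\triangleq\frac s{\Gamma(1-s)},\qquad\rho_s(t)\triangleq\alpha_s\int_0^1e^{-tv}v^s\,dv.$$

The power $j^s$ of a count is replaced by

$$g_s(j)\triangleq j^{\underline s}-\int_0^\tau\mathcal L_j(t)\rho_s(t)\,dt,\qquad\tau\triangleq1+\frac\sigma4\ln k.\tag{4}$$

---

**Algorithm 1** Corrected estimate of Sanov's exponent

---

**Require:** $T$, $\epsilon$, $L$, $k$, $m$

1. Set $\nu=m/2$ and draw $M\sim\mathrm{Poisson}(\nu)$.
2. Simulate $\min\{M,m\}$ points, and let $N_r$ be the count of symbol $r$.
3. Set $\widehat Z_s=\sum_{r\in S}T(r)^{1-s}\nu^{-s}g_s(N_r)$.
4. Return $\widehat D_m=\max_{3\sigma/4\le s\le1}\Phi_s\big(\max\{\widehat Z_s,e^{-L}/2\}\big)$, truncated to $[0,L]$.

---

The optimization is one-dimensional, and the resulting weight $e^{-m\widehat D_m}$ is never zero.

**Theorem 3** (Minimax rate) *For all $k\ge3$ and $m\ge1$,*

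$$\inf_{\widehat D}\mathcal R_{k,m}(\widehat D)\asymp\mathcal R_{k,m}(\widehat D_m)\asymp\Psi\Big(\frac k{m\ln k}\Big)+\frac1{\sqrt m},$$

*where the infimum is over all estimators, possibly randomized.*

The lower bounds in Theorems 1–3 use only pairs in which $T$ and $P$ have the same finite support. They therefore apply to the setting of (1).

**Remark 3** (Choosing $m$ and $\epsilon$) By Theorem 3, the number of simulated points needed for a small worst-case error $\delta$ has order

$$\frac k{\ln k}\Big(\delta\,\ln^{2(1-\sigma)}\frac1\delta\Big)^{-1/\sigma}+\frac1{\delta^2}.$$

The plug-in estimate needs $k$ in place of $k/\ln k$. It is thus rate-optimal on bounded alphabets. When $k/\ln k\ll m\le k$, however, its worst-case error stays bounded away from zero, while that of Algorithm 1 vanishes.

By Proposition 2(c), $1/\sigma\sim\gamma L/\epsilon$ as $\epsilon\to0$. Halving a small tolerance therefore roughly doubles the power of $1/\delta$ in the simulation cost.

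## 5 Conclusions and future research

We have replaced the consistency theorem behind LDW-ABC by its exact uniform rate, and found the best rate attainable by any method that sees the model only through simulations. Both rates are governed by an exponent defined on two symbols.

Like (1), the results concern the logarithmic scale: an error $\delta$ in the exponent multiplies a weight by $e^{\pm m\delta}$. We have not optimized the constants or tested Algorithm 1 numerically. Natural next steps are to let $\epsilon$ decrease with $m$, and to identify the critical exponent for Markov chains.

## A Proofs

Write $T_r=T(r)$ and $P_r=P(r)$. Sums over $r$ range over $S$. Put

$$s_0\triangleq\frac{3\sigma}4,\qquad s_1\triangleq\frac{1+\sigma}2,\qquad I\triangleq[s_0,s_1],\qquad\beta\triangleq\frac{1-\sigma}4.$$

Direct differentiation gives

$$K_Q(s)=s\,\partial_s\ln Z_s-\ln Z_s,\qquad K_Q'(s)=s\operatorname{Var}_{R_s}\!\Big[\ln\frac QT\Big],\qquad\partial_s\phi_s(Q)=\frac{\epsilon-K_Q(s)}{s^2}.\tag{5}$$

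Hence $s\mapsto\phi_s(Q)$ is unimodal. Also, $F(tQ)=F(Q)-\ln t$ for $t>0$.

Suppose $D(T\|P)\le L$. Then $Z_s(P)\ge e^{-L}$ by Jensen's inequality, and $K_P(0+)=0$. So $\phi_s(P)$ is maximized at

$$s(P)\triangleq\max\{s\le1:K_P(s)\le\epsilon\}.$$

### A.1 The exponent and the modulus of continuity

**Proof of Proposition 1** If $Q(S)=0$, both sides are infinite. Otherwise, every $R$ supported on $S\cap\operatorname{supp}Q$ satisfies

$$sD(R\|Q)+(1-s)D(R\|T)=D(R\|R_s)-\ln Z_s(Q).$$

Thus $D(\mathcal B_\epsilon\|Q)\ge\phi_s(Q)$ for all $s$. The choice $R=R_s$ gives equality if $K_Q(s)=\epsilon$, or if $s=1$ and $K_Q(1)\le\epsilon$.

In the remaining case, $K_Q(0+)=-\ln T(\operatorname{supp}Q)\ge\epsilon$. If this inequality is strict, then $\phi_s(Q)\to\infty$ as $s\to0$. If it is an equality, then $R_0=T(\cdot\mid\operatorname{supp}Q)$ lies in $\mathcal B_\epsilon$ and $\phi_s(Q)\to D(R_0\|Q)$. $\square$

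**Proof of Proposition 2** Let $h(x)=e^x-1-x$, and let $\Pi$ be the set of laws $\mu$ on $\mathbb R$ with $\int h\,d\mu\le L$. This set is convex and weakly compact. For $0<s<1$, put

$$A_j=\int x^je^{sx}d\mu,\qquad K_\mu(s)=\frac{sA_1}{A_0}-\ln A_0.$$

As $|x|\to\infty$ we have $x^je^{sx}=o(h(x))$, locally uniformly in $s$. Hence $A_j$, $K_\mu(s)$ and $K'_\mu(s)$ are jointly continuous on $\Pi\times(0,1)$. As in (5), $K_\mu(s)$ is a divergence and $K_\mu'(s)/s$ is a variance. Both vanish if $\mu$ is a point mass, and both are positive otherwise.

If $D(T\|P)\le L$, the law $\mu$ of $\ln(P/T)$ under $T$ satisfies $\int h\,d\mu=P(S)-1+D(T\|P)\le L$, and $K_\mu=K_P$.

(a) Let $\mu$ maximize $K_\mu(s)$ on $\Pi$. It is not a point mass. The derivative of $K_\mu(s)$ in the direction $\mu'-\mu$ is

$$\int f_\mu\,d(\mu'-\mu)=1+\int f_\mu\,d\mu',\qquad f_\mu(x)=\frac{e^{sx}}{A_0}\Big(sx-\frac{sA_1}{A_0}-1\Big).\tag{6}$$

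So $\mu$ maximizes the linear functional $\int f_\mu\,d\mu'$ over $\mu'\in\Pi$. The point mass at $0$ is strictly feasible. By Lagrange duality there is $\zeta\ge0$ such that $\mu$ maximizes $\int(f_\mu-\zeta h)\,d\mu'$ among all laws with $\int h\,d\mu'<\infty$. Thus $\mu$ is carried by the global maximizers of $f_\mu-\zeta h$.

The derivative of this function is a nonzero combination of $1$, $e^{sx}$, $xe^{sx}$ and $e^x$. By Rolle's theorem it has at most three real zeros. Three maximizers would give five zeros, so $\mu$ has exactly two atoms.

Translate $\mu$ so that $\int e^xd\mu=1$. This preserves $K_\mu$ and minimizes $\int h\,d\mu$ over translates. The resulting law is that of $\ln(P/T)$ for a binary pair with $D(T\|P)\le L$. Hence $K^*(s)=\max_{\mu\in\Pi}K_\mu(s)$, which proves (a).

(c) Let $\chi(v)=ve^v-e^v+1$. Since $-A_0\ln A_0\le1-A_0$, we have $A_0K_\mu(s)\le\int\chi(sx)\,d\mu$. Jensen's inequality gives $A_0\ge e^{-s(L+1)}$. For $s\le1/2$ there are three cases.

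- If $x\ge0$, comparison of power series gives $\chi(sx)\le s^2h(x)$.
- If $-s^{-1/2}\le x\le0$, then $\chi(sx)\le s^2x^2/2$ and $h(x)\ge x^2/(2+|x|)$. So $\chi(sx)\le2s^{3/2}h(x)$.
- If $x<-s^{-1/2}$, then $\chi(sx)\le\gamma s|x|\le\gamma s\,h(x)/(1-\sqrt s)$.

Thus $K^*(s)\le(\gamma+o(1))Ls$.

Conversely, let $y$ attain the maximum defining $\gamma$. Put mass $p=sL/y$ at $-y/s$ and the rest at $0$. This law is in $\Pi$, and $K_\mu(s)=p\chi(-y)+O(p^2)=\gamma Ls+O(s^2)$.

(b) Continuity follows from the compactness of $\Pi$. The function $K^*$ is strictly increasing because $K_\mu$ is so for each maximizer $\mu$. By (c), $K^*(0+)=0$.

Now fix $p>0$ with $-\ln(1-p)<L$ and let $t\to0$. Eventually $d(t\|p)<L$, while the corresponding binary pair has $K_P(1-)=d(p\|t)\to\infty$. Hence $K^*(1-)=\infty$. $\square$

The next lemma is the source of the logarithm in $\Psi$. It shows that rarely simulated symbols push the maximizing order above $\sigma$.

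**Lemma A.1** (Stability) *Let $D(T\|P)\le L$ and $\bar s=\min\{s(P),s_1\}$. Then $\bar s\ge\sigma$, and there is a constant $y_1=y_1(\epsilon,L)$ such that*

(a) *$y\,T\{r:P_r\le e^{-y}T_r\}\le C(\bar s-\sigma)$ for all $y\ge y_1$;*

(b) *$F(P)-\phi_s(P)\ge c(\bar s-s)^2$ for all $s\in[s_0,\bar s]$.*

**Proof** Since $K_P(\sigma)\le K^*(\sigma)=\epsilon$, we have $\bar s\ge\sigma$.

(a) Work at $s=\sigma$. Choose $x_0\ge1/\sigma+\max_\Pi A_1/A_0$ with $h(x_0)>L$. Then $f_\mu(x_0)\ge0$ for every $\mu\in\Pi$.

Suppose $\int h\,d\mu'\le L-t$ with $t\ge0$. The mixtures $(1-p)\mu'+p\delta_{x_0}$ lie in $\Pi$ for $0\le p\le t/h(x_0)$. By (6), their value of $K$ has derivative at least $1$ in $p$. That value never exceeds $\epsilon$, so

$$K_{\mu'}(\sigma)\le\epsilon-t/h(x_0).\tag{7}$$

Let $\mu$ be the law of $\ln(P/T)$ under $T$, and let $w=\mu(-\infty,-y]$. Obtain $\mu'$ by moving this mass to $0$. Then (7) holds with $t=w(y-1)$. The move changes $A_0$ and $A_1$ by at most $Cw$, and $A_0$ is bounded below on $\Pi$. So it changes $K$ by at most $Cw$. For $y\ge y_1$, with $y_1$ large,

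$$\epsilon-K_P(\sigma)\ge w\Big(\frac{y-1}{h(x_0)}-C\Big)\ge cwy.$$

It remains to check that $\epsilon-K_P(\sigma)\le C(\bar s-\sigma)$. This is trivial if $\bar s=s_1$. Otherwise $K_P(\bar s)=\epsilon$, and it follows because $K'_\mu(s)$ is bounded on $\Pi\times I$.

(b) On the compact set $\{(\mu,s)\in\Pi\times I:K_\mu(s)\ge\epsilon/2\}$, the function $K'_\mu(s)$ is positive, hence at least $c$. For $s\in[s_0,\bar s]$, either $K_P(s)<\epsilon/2$, or $K_P'\ge c$ throughout $[s,\bar s]$. In both cases $\epsilon-K_P(s)\ge c(\bar s-s)$. Now integrate the last identity in (5). $\square$

For $0<\eta\le1$ we use the notation

$$\lambda\triangleq\ln(1/\eta),\qquad U\triangleq\{r\in S:P_r\le\sqrt\eta\,T_r\},\qquad w\triangleq T(U).$$

Given approximations $z_s$ to $Z_s(P)$, put $\Delta(a)\triangleq\sup_{a\le s\le1}|z_s-Z_s(P)|$.

**Lemma A.2** (Localization) *Let $D(T\|P)\le L$ and $\eta\le\eta_0$, and set $a=\bar s-1/\lambda$. Then $a\in I$, $a\ge\sigma-1/\lambda$, and*

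$$w^{1-a}\eta^a\le C\Psi(\eta).\tag{8}$$

*If $\Delta(s_0)\le c\lambda^{-2}$, then $z_s\ge e^{-L}/2$ on $[s_0,1]$ and*

$$\Big|\sup_{s_0\le s\le1}\Phi_s(z_s)-F(P)\Big|\le C\Delta(a).\tag{9}$$

*If in addition $z_s=Z_s(Q)$ for a finite measure $Q$, the supremum in (9) equals $F(Q)$.*

**Proof** The claims on $a$ hold for large $\lambda$, since $\sigma\le\bar s\le s_1$. Let $v=(\bar s-\sigma)\lambda$. Lemma A.1(a) with $y=\lambda/2$ gives $w\le C(1+v)\lambda^{-2}$. Also $\eta^a=\eta^\sigma e^{1-v}$, and $\lambda^{2(a-\sigma)}\le e^{2v(\ln\lambda)/\lambda}\le e^{v/2}$ for large $\lambda$. Hence

$$w^{1-a}\eta^a\le C(1+v)e^{-v/2}\,\eta^\sigma\lambda^{-2(1-\sigma)},$$

which proves (8).

Assume $\Delta(s_0)\le c\lambda^{-2}$ with $c$ small. Then $z_s\ge e^{-L}/2$, so $|\Phi_s(z_s)-\phi_s(P)|\le C|z_s-Z_s(P)|$ on $[s_0,1]$. By Lemma A.1(b), $F(P)-\phi_s(P)$ is at least a fixed multiple of $\lambda^{-2}$ on $[s_0,a]$. If $c$ is small enough, it follows that

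$$\Phi_s(z_s)<\Phi_{s(P)}(z_{s(P)})\qquad(s_0\le s\le a).$$

The supremum may thus be restricted to $[a,1]$, which contains $s(P)$. This gives (9). When $z_s=Z_s(Q)$, the same strict inequality and unimodality also exclude $s<s_0$. $\square$

The terms involving $\Psi$ in our lower bounds all come from one family. For a vector $\boldsymbol y=(y_3,\dots,y_k)$, write $\langle y^s\rangle=(k-2)^{-1}\sum_{r=3}^ky_r^s$.

**Lemma A.3** (Hard instances) *Fix $C_0\ge1$. For all sufficiently small $\eta$ and all $k\ge3$, there are a type $T$ on $\{1,\dots,k\}$, a distribution $Q$ on $\{1,2\}$ and a number $s_*\in I$ with the following properties.*

(a) *$F_*\triangleq F(Q)=\phi_{s_*}(Q)$. The symbols $3,\dots,k$ each have $T$-mass $\omega/(k-2)$ for some $\omega>0$, and*

$$\kappa\triangleq\frac{\omega^{1-s_*}\eta^{s_*}}{s_*Z_{s_*}(Q)}\asymp\Psi(\eta).$$

(b) *Let $\widetilde P_{\boldsymbol y}$ give masses $Q_1,Q_2$ to the symbols $1,2$, and mass $\eta y_r/(k-2)$ to each $r\in\{3,\dots,k\}$. Let $P_{\boldsymbol y}$ be its normalization. If $\min_ry_r\ge1/C_0$ and $\langle y\rangle\le C_0$, then $(T,P_{\boldsymbol y})\in\mathcal M_k$ and*

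$$F(P_{\boldsymbol y})=F_*-\kappa\big(\langle y^{s_*}\rangle+o(1)\big).\tag{10}$$

*Here $o(1)\to0$ as $\eta\to0$, uniformly in $k$ and $\boldsymbol y$.*

**Proof** Let $(T^\circ,P^\circ)$ attain (2) at $s=\sigma$. Choose a rational $\omega\in[\lambda^{-2},2\lambda^{-2}]$. Choose rationals $T_r=T_r^\circ+O(\lambda^{-2})$, $r=1,2$, with sum $1-\omega$, and spread $\omega$ evenly over the other symbols. Put

$$Q=(1-t)P^\circ+tT^\circ,\qquad t=\frac3{L\lambda}.$$

(a) The quantity $K_Q(s)$ is a smooth function of $(s,T_1,T_2,Q_1,Q_2)$. At $(\sigma,T^\circ,P^\circ)$ it equals $\epsilon$ and has positive derivative in $s$. The implicit function theorem gives $s_*=\sigma+O(1/\lambda)$ with $K_Q(s_*)=\epsilon$. Then $\eta^{s_*}\asymp\eta^\sigma$, $\omega^{1-s_*}\asymp\lambda^{-2(1-\sigma)}$ and $Z_{s_*}(Q)\asymp1$, which proves (a).

Since $K_Q$ is monotone, we also have $|K_Q(s)-\epsilon|\ge c|s-s_*|$ on $(0,1]$. By (5),

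$$\phi_s(Q)\le F_*-c(s-s_*)^2.\tag{11}$$

(b) By convexity, $D(T^\circ\|Q)\le L-3/\lambda$. For small $\eta$ we have $\omega\ln(\omega C_0/\eta)\le2/\lambda$, and therefore

$$D(T\|P_{\boldsymbol y})\le D(T^\circ\|Q)+O(\lambda^{-2})+\omega\ln\frac{\omega C_0}\eta+\eta C_0\le L.$$

Next,

$$\phi_s(\widetilde P_{\boldsymbol y})=\phi_s(Q)-\frac1s\ln\Big(1+\frac{\omega^{1-s}\eta^s\langle y^s\rangle}{Z_s(Q)}\Big).\tag{12}$$

Suppose $|s-s_*|\le\lambda^{-2}$. Then $\omega^{1-s}\eta^s=(1+o(1))\omega^{1-s_*}\eta^{s_*}$. Moreover $\langle y^s\rangle=\langle y^{s_*}\rangle+o(1)$, because $|\partial_sy^s|\le C(1+y)$ on $I$. So the subtracted term in (12) equals $\kappa(\langle y^{s_*}\rangle+o(1))$, uniformly in this range.

For all other $s$, (11) bounds (12) by $F_*-c\lambda^{-4}$. These values do not affect the supremum, since $\kappa=o(\lambda^{-4})$. This proves (10) for $\widetilde P_{\boldsymbol y}$. Normalization adds $\ln(1+\eta\langle y\rangle)=o(\kappa)$. $\square$

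**Proof of Theorem 1** Let $\|Q-P\|_1\le\eta$ and $z_s=Z_s(Q)$. On $U$, use $|Q_r^s-P_r^s|\le|Q_r-P_r|^s$ and Hölder's inequality. Off $U$, use $|Q_r^s-P_r^s|\le P_r^{s-1}|Q_r-P_r|$. This gives

$$|z_s-Z_s(P)|\le w^{1-s}\eta^s+\eta^{(1+s)/2}.$$

Hence $\Delta(s_0)\le2\eta^{s_0}\le c\lambda^{-2}$ for small $\eta$. Let $a$ be as in Lemma A.2. For $a\le s\le1$ we have $w^{1-s}\eta^s\le w^{1-a}\eta^a+\eta$. So $\Delta(a)\le w^{1-a}\eta^a+2\eta^{(1+a)/2}\le C\Psi(\eta)$, and (9) gives the upper bound.

For the lower bound, apply Lemma A.3 with three symbols and with $y_3=1/4$ and $y_3=1/2$. The two laws are within $\ell_1$ distance $\eta$. Their exponents differ by $\kappa(2^{-s_*}-4^{-s_*}+o(1))\ge c\Psi(\eta)$. $\square$

### A.2 The upper bounds

Let $\mathcal J(y)\triangleq J_0(2\sqrt y)=\sum_{i\ge0}(-y)^i/(i!)^2$, where $J_0$ is the Bessel function. We use the following classical facts (Szegő 1975, Chs. 1, 5 and 7). The $\mathcal L_j$ are orthonormal in $L^2([0,\infty),e^{-t}dt)$. We have $J_0(v)=\pi^{-1}\int_0^\pi\cos(v\cos\vartheta)\,d\vartheta$. Finally,

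$$|\mathcal J(y)|\le\min\{1,y^{-1/4}\},\qquad\mathcal L_j(t)=\frac{e^t}{j!}\int_0^\infty e^{-v}v^j\mathcal J(tv)\,dv.$$

Consequently,

$$|\mathcal L_j(t)|\le e^t\min\big\{1,\ C\,(t(j+1))^{-1/4}\big\}.\tag{13}$$

If $N\sim\mathrm{Poisson}(x)$, then $E\binom Ni=x^i/i!$, and so

$$E\,\mathcal L_N(t)=\mathcal J(tx).\tag{14}$$

We treat two cases together. In the *plug-in case*, $g_s(j)=j^s$ and $\tau=1$. In the *corrected case*, $g_s$ and $\tau$ are given by (4).

**Lemma A.4** (Bias) *In both cases, $|Eg_s(N)-x^s|\le\tau^{-s}$ for $0<s\le1$. If $s\le1-\beta$, it is also at most $\tau^{-s}(\tau x)^{-\beta}$.*

**Proof** At $s=1$ the bias is zero, so let $s<1$. In the plug-in case, Jensen's inequality gives

$$x^s\ge EN^s=xE(N+1)^{s-1}\ge x(x+1)^{s-1}.$$

The absolute bias is therefore at most $x^s/(x+1)\le\min\{1,x^{s-1}\}$, which implies both bounds.

In the corrected case, the Gamma and Beta integrals give

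$$x^s=\alpha_s\int_0^\infty\frac{1-e^{-ux}}{u^{1+s}}\,du,\qquad j^{\underline s}=\frac{\alpha_s}s+\alpha_s\int_0^1\frac{1-(1-u)^j}{u^{1+s}}\,du.$$

We have $E(1-u)^N=e^{-ux}$. Termwise integration gives $e^{-x/v}=v\int_0^\infty e^{-tv}\mathcal J(tx)\,dt$. Substituting $u=1/v$,

$$EN^{\underline s}-x^s=\alpha_s\int_1^\infty\frac{e^{-ux}}{u^{1+s}}\,du=\int_0^\infty\mathcal J(tx)\rho_s(t)\,dt.$$

By (14), the bias of $g_s(N)$ is $\int_\tau^\infty\mathcal J(tx)\rho_s(t)\,dt$. Since $\rho_s(t)\le\alpha_s\Gamma(1+s)t^{-1-s}\le st^{-1-s}$, its absolute value is at most $\tau^{-s}\min\{1,(\tau x)^{-1/4}\}$. Both bounds follow, as $\beta\le1/4$. $\square$

For the rest of this subsection let $\nu=m/2$, let the $N_r\sim\mathrm{Poisson}(\nu P_r)$ be independent, and put

$$\eta=\frac k{m\tau},\qquad z_s=\sum_rT_r^{1-s}\nu^{-s}g_s(N_r).$$

Note that $1/m\le\eta$.

**Lemma A.5** (Uniform error) *In both cases, if $|S|\le k$, $\eta\le1$ and $a\in I$, then*

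$$E\Delta(a)^2\le C\Big(w^{2-2a}\eta^{2a}+\eta^{2a+\beta}+\frac{1+\eta^{a-1/2}}m\Big).$$

**Proof** *Bias.* Let $u=1/(\nu\tau)=2\eta/k$ and $s\in[a,1]$. By Lemma A.4 and Hölder's inequality, the symbols in $U$ contribute at most

$$\sum_{r\in U}T_r^{1-s}u^s\le2(w^{1-a}\eta^a+\eta).$$

If $s\le1-\beta$, the other symbols contribute at most

$$\sum_{r\notin U}T_r^{1-s}u^s(u/P_r)^\beta\le\eta^{-\beta/2}\sum_rT_r^{1-s-\beta}u^{s+\beta}\le2\eta^{a+\beta/2}.$$

If $s>1-\beta$, they contribute at most $2\eta^s\le2\eta^{a+\beta}$, because $a\le1-2\beta$. So the squared bias obeys the stated bound, uniformly in $s$.

*A maximal inequality.* For smooth $f$ on $[a,1]$, put $\|f\|=|f(a)|+\int_a^1|f'|$. A nonnegative log-concave $f$ is unimodal, so $\|f\|\le2\sup f$. For independent uniform signs $\xi_r$ we have the standard bound

$$E\sup_s\Big|\sum_r\xi_rf_r(s)\Big|^2\le4\sum_r\|f_r\|^2.$$

Indeed, each $f_r$ is a probability mixture of the step functions $\pm\|f_r\|\mathbf 1\{s\ge t\}$. Jensen's inequality reduces the claim to such functions. After ordering their jumps, the claim is Doob's $L^2$ inequality.

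Let the $N'_r$ be independent copies of the $N_r$, and put $X_r(s)=T_r^{1-s}\nu^{-s}\{g_s(N_r)-g_s(N_r')\}$. Symmetrization gives

$$E\sup_{a\le s\le1}|z_s-Ez_s|^2\le4\sum_rE\|X_r\|^2.\tag{15}$$

We bound separately the contribution of the leading term of $g_s$, namely $j^s$ or $j^{\underline s}$, and that of the integral in (4).

*The leading term.* Its increment from $j-1$ to $j$ is $j^s\{1-(1-1/j)^s\}$ in the plug-in case, and $s\,j^{\underline s}/j$ in the corrected case. Both are log-concave in $s$ and at most $2j^{s-1}$. For the second, this uses the log-convexity of $\Gamma$, which also gives $j^{\underline s}\le(j+1)^s$.

After multiplication by $T_r^{1-s}\nu^{-s}$, the increment therefore has norm at most $4(T_r^{1-a}\nu^{-a}j^{a-1}+\nu^{-1})$. Sum over $j$ between $N_r$ and $N_r'$. The contribution to (15) is then at most

$$C\sum_rT_r^{2-2a}\nu^{-2a}\operatorname{Var}(N_r^a)+\frac C\nu.\tag{16}$$

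For $N\sim\mathrm{Poisson}(x)$ we have $\operatorname{Var}(N^a)\le\min\{x,x^{2a-1}\}$. This is because $j\mapsto j^a$ is 1-Lipschitz on the nonnegative integers, and $|N^a-x^a|\le x^{a-1}|N-x|$.

If $a\ge1/2$, the sum in (16) is at most $\nu^{-1}\sum_rT_r^{2-2a}P_r^{2a-1}\le\nu^{-1}$. If $a<1/2$, the variances are at most $1$, so $U$ contributes at most $w^{2-2a}\nu^{-2a}\le Cw^{2-2a}\eta^{2a}$. Its complement then contributes at most

$$\nu^{-1}\sum_{r\notin U}T_r(P_r/T_r)^{2a-1}\le\eta^{a-1/2}/\nu.$$

*The integral.* For $0<v\le1$, the function $s\mapsto T_r^{1-s}\nu^{-s}\alpha_sv^s$ is log-concave and at most $T_r^{1-a}\nu^{-a}+\nu^{-1}$. By (13), $\int_0^\tau|\mathcal L_j(t)|\,dt\le Ce^\tau(j+1)^{-1/4}$. Also $E(N+1)^{-1/2}\le\min\{1,x^{-1/2}\}$. The contribution to (15) is thus at most

$$Ce^{2\tau}\sum_r\Big(T_r^{2-2a}\nu^{-2a}\min\{1,(\nu P_r)^{-1/2}\}+\nu^{-2}\Big).\tag{17}$$

For $V\subseteq S$ and $b\in[s_0,1]$,

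$$\sum_{r\in V}T_r^{2-2b}\le T(V)^{2-2b}\max\{1,k^{2b-1}\}\le T(V)^{2-2b}k^{2b-\sigma}.$$

Since $e^{2\tau}=e^2k^{\sigma/2}$ and $\tau^2k^{-\sigma/2}\le C$, it follows that

$$e^{2\tau}\sum_{r\in V}T_r^{2-2b}\nu^{-2b}\le C\,T(V)^{2-2b}\eta^{2b}.\tag{18}$$

On $U$, apply (18) with $b=a$. Off $U$, bound the minimum in (17) by $(\nu T_r)^{-2\beta}\eta^{-\beta}$ and take $b=a+\beta$. For the terms $\nu^{-2}$, take $b=1$. Hence (17) is at most $C(w^{2-2a}\eta^{2a}+\eta^{2a+\beta})$. $\square$

**Proof of the upper bounds in Theorems 2 and 3** The bounds are trivial for $\eta>\eta_0$. Assume $\eta\le\eta_0$, put $\delta=\Psi(\eta)+m^{-1/2}$, and let $a$ be given by Lemma A.2.

Since $a\ge\sigma-1/\lambda$, we have $\eta^{2a+\beta}\le C\Psi(\eta)^2$. The term $\eta^{a-1/2}/m$ is at most $e/m$ if $\sigma\ge1/2$. If $\sigma<1/2$, it is at most $e\eta^{\sigma+1/2}\le C\Psi(\eta)^2$. Lemma A.5 and (8) therefore give $E\Delta(a)\le C\delta$.

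At $s_0$, Lemma A.5 and $1/m\le\eta$ give $E\Delta(s_0)^2\le C(\eta^{3\sigma/2}+1/m)$. Since $\lambda\le\ln m$,

$$\Pr\big(\Delta(s_0)>c\lambda^{-2}\big)\le C\lambda^4(\eta^{3\sigma/2}+1/m)\le C\delta.$$

Outside this event, (9) applies.

In the corrected case, the counts in Algorithm 1 agree with the Poisson counts unless $M>m$, which has probability at most $2/m$. Truncation to $[0,L]$ cannot increase the error. Thus $\mathcal R_{k,m}(\widehat D_m)\le C\delta$. Since $\tau\asymp\ln k$, this is the upper bound in Theorem 3.

In the plug-in case, let $\boldsymbol N$ be the vector of counts of $Y_1,\dots,Y_M$, where $M\sim\mathrm{Poisson}(\nu)$ is independent of the sequence. Lemma A.2 gives

$$E\min\{1,|F(\boldsymbol N/\nu)-F(P)|\}\le C\delta.\tag{19}$$

To pass to fixed sample sizes, consider

$$G(Q)\triangleq e^{-F(Q)}=\inf_se^{(1-s)\epsilon/s}Z_s(Q)^{1/s}.$$

This function is homogeneous of degree one. It is concave, because each $Z_s^{1/s}$ is. On distributions it takes values in $[0,1]$.

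Put $W_j=G(P)-G(T_{Y^j})$ for $j\ge1$, and $W_0=G(P)$. The types form a reversed martingale, so $(W_j)_{j\ge1}$ is a reversed submartingale. In particular $EW_j^+$ is nonincreasing in $j\ge0$. Jensen's inequality gives $EW_j\ge0$. Since $\Pr(M\le m)\ge1/2$, homogeneity and (19) yield

$$EW_m^+\le2EW_M^+\le2E\big(G(P)-G(\boldsymbol N/\nu)\big)^++2E|M/\nu-1|\le C\delta.$$

Hence $E|W_m|\le2EW_m^+\le C\delta$. Doob's inequalities for the maximum and the minimum of a submartingale give, for every $J\ge m$,

$$t\Pr\Big(\max_{m\le j\le J}|W_j|\ge t\Big)\le2EW_m^+-EW_J\le C\delta.$$

Finally, $F(P)\le L$ implies $\min\{1,|F(T_{Y^j})-F(P)|\}\le2e^L|W_j|$. This gives the upper bound in Theorem 2 and, letting $J\to\infty$, inequality (3). $\square$

### A.3 The lower bounds

We use the methods of two hypotheses and of two priors (Tsybakov 2009, Ch. 2).

**Lemma A.6** (Two priors) *There are constants $y_0,\delta_0>0$ and square-integrable random variables $V_+,V_-\ge y_0$ such that*

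(a) *$EV_-^s-EV_+^s\ge\delta_0$ for all $s\in I$;*

(b) *for every $\tau\ge1$, the Poisson mixtures with random means $V_+/\tau$ and $V_-/\tau$ are within total variation distance $Ce^{-\tau/3}$.*

**Proof** Take a smooth, even, $2\pi$-periodic function $f\ge0$ that vanishes on $[-2,2]$ but not identically. Write $f(v)=\sum_{i\ge0}b_i\cos(iv)$. The $b_i$ decay faster than any power, and $\sum_ib_i=f(0)=0$. Normalize so that $\sum_i|b_i|=2$. Then $\mu_\pm=\sum_ib_i^\pm\delta_{i^2}$ are probability measures with all moments finite. Put $\mu=\mu_+-\mu_-$.

For $0<s<1$ we have $i^{2s}=q_s\int_0^\infty(1-\cos iv)v^{-1-2s}dv$, with $q_s>0$. Hence

$$\int y^s\,d\mu=-q_s\int_0^\infty f(v)v^{-1-2s}dv<0.$$

By continuity, this is at most $-2\delta_0$ on $I$, for some $\delta_0\in(0,1)$. Let $y_0=\delta_0^{1/s_0}$, and let $V_\pm-y_0$ have law $\mu_\pm$. Since $0\le(y+y_0)^s-y^s\le\delta_0$ on $I$, part (a) follows.

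The shift by $y_0$ adds an independent Poisson variable to both mixtures, which cannot increase their distance. It therefore suffices to bound $\sum_j|p_j|$, where $p_j=\int e^{-y/\tau}(y/\tau)^j/j!\,d\mu$. By (13) and (14),

$$\sum_jp_j\mathcal L_j(t)=\int\mathcal J(ty/\tau)\,d\mu=\frac1\pi\int_0^\pi f\big(2\sqrt{t/\tau}\cos\vartheta\big)\,d\vartheta.$$

The right-hand side vanishes for $t\le\tau$ and is bounded by $2$. Orthonormality gives $\sum_jp_j^2\le4e^{-\tau}$. Apply the Cauchy–Schwarz inequality for $j<J$ and Markov's inequality for $j\ge J$:

$$\sum_j|p_j|\le2\sqrt J\,e^{-\tau/2}+C/J.$$

Taking $J=\lceil e^{\tau/3}\rceil$ proves (b). $\square$

**Proof of the lower bound in Theorem 3** *The term $m^{-1/2}$.* The proof of Proposition 2(b) provides a binary type $T$ and a binary law $P$ with $D(T\|P)<L$ and $D(P\|T)>\epsilon$. The region $\mathcal B_\epsilon$ is an interval that does not contain $P$. For $P'$ near $P$ we have $F(P')=D(R\|P')$, where $R$ is the nearest endpoint of the interval. This function has nonzero derivative at $P$.

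Choose $P'$ at distance $c/\sqrt m$ from $P$, with $c$ so small that $D(T\|P')\le L$ and $mD(P\|P')\le1/2$. By Pinsker's inequality, the two sample laws are within total variation distance $1/2$. The two-point argument gives $\mathcal R_{k,m}(\widehat D)\ge c/\sqrt m$ for every $\widehat D$.

*The term in $\Psi$.* Choose $C_0\ge1/y_0$ with $EV_\pm^2/C_0\le\delta_0/8$. For a large constant $B$, put

$$\nu=Bm,\qquad\tau=B\ln k,\qquad\eta=\frac{k-2}{\nu\tau}\asymp\frac k{m\ln k}.$$

Assume first that $\eta\le\eta_0$, and use the family of Lemma A.3. Under the prior $\pm$, let $y_3,\dots,y_k$ be independent copies of $V_\pm$.

Consider independent Poisson counts with means $\nu\widetilde P_{\boldsymbol y}(r)$. The first two have the same law under both priors, and the others have means $y_r/\tau$. If their total is at least $m$, ordering the points at random and keeping the first $m$ yields an i.i.d. sample from $P_{\boldsymbol y}$. By Lemma A.6(b), the two marginal laws of $(Y_1,\dots,Y_m)$ are thus within total variation distance

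$$Ck^{1-B/3}+2\Pr\big(\mathrm{Poisson}(Bm)<m\big).$$

Fix $B$ so that this is at most $\delta_0/(4C_0)$ for all $k\ge3$ and $m\ge1$.

Let $\widehat D$ be any estimator, with worst-case error $\mathcal R$. Put $\xi=\langle y^{s_*}\rangle$, and let $\widehat\xi$ be $(F_*-\widehat D)/\kappa$ truncated to $[0,C_0]$. Then

$$E_-\xi-E_+\xi\ge\delta_0,\qquad|E_-\widehat\xi-E_+\widehat\xi|\le\delta_0/4.$$

We may assume $C_0\kappa\le1$. If $\langle y\rangle\le C_0$, then $\xi\in[0,C_0]$, and (10) gives

$$|\widehat\xi-\xi|\le\kappa^{-1}\min\{1,|\widehat D-F(P_{\boldsymbol y})|\}+o(1).$$

Otherwise $|\widehat\xi-\xi|\le\langle y\rangle\le\langle y\rangle^2/C_0$. Therefore $E_\pm|\widehat\xi-\xi|\le\mathcal R/\kappa+\delta_0/8+o(1)$. Combining these inequalities,

$$\delta_0\le2\mathcal R/\kappa+\delta_0/2+o(1).$$

For $\eta_0$ small enough, this yields $\mathcal R\ge c\Psi(\eta)$.

If $\eta>\eta_0$, increase $m$ until $\eta\in[\eta_0/2,\eta_0]$. The minimax error is nonincreasing in $m$, so at the original $m$ it is at least a positive constant. $\square$

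**Proof of the lower bound in Theorem 2** The term $m^{-1/2}$ follows from Theorem 3. Let $\eta=(k-2)/m$, and assume first that $\eta\le\eta_0$. In Lemma A.3 take all $y_r=1/2$, and write $P=P_{\boldsymbol y}$ and $s=s_*$.

Let $N_r$ be the count of $r$ among $m$ simulated points. For $r\ge3$, $EN_r^s\le EN_r\le1/2$. For $r=1,2$, $E(N_r/m)^s\le Q_r^s$. Hence $EZ_s(T_{Y^m})\le Z_s(Q)(1+s\kappa/2)$. Since $F\ge\phi_s$,

$$Ee^{-sF(T_{Y^m})}\le e^{-sF_*}(1+s\kappa/2).$$

On the other hand, (10) gives

$$e^{-sF(P)}\ge e^{-sF_*}\big\{1+s\kappa(2^{-s}-o(1))\big\}.$$

Here $F_*\le L+o(1)$ and $2^{-s}\ge2^{-s_1}>1/2$. For $x,x'\ge0$ we have $|e^{-sx}-e^{-sx'}|\le\min\{1,|x-x'|\}$. The expected loss of the plug-in estimate is therefore at least $c\kappa\ge c\Psi(k/m)$.

Suppose now that $\eta>\eta_0$. If $\eta_0m\ge1$, apply this bound in $\mathcal M_{k'}\subseteq\mathcal M_k$, with $k'=2+\lfloor\eta_0m\rfloor$, to get a positive constant. If $\eta_0m<1$, the term $m^{-1/2}$ is itself bounded below. $\square$
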